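# Optimal subproblem tolerances for the quadratic penalty method under a PL condition for the constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which subproblem tolerances minimize the worst-case complexity of the quadratic penalty method (QPM) when the constraint violation satisfies the PL condition near the feasible set. The answer is that the tolerances should *increase*. Goyens and Grapiglia showed that QPM finds an $(\varepsilon_0,\varepsilon_1)$-KKT point in $\tilde{\mathcal O}(\varepsilon_0^{-1}\varepsilon_1^{-2})$ first-order or $\tilde{\mathcal O}(\varepsilon_0^{-1/2}\varepsilon_1^{-3/2})$ second-order oracle calls. For gradient descent and cubic Newton inner solvers, we prove that these exponents are attained by their feasibility-aware tolerances and by every nonincreasing sequence of tolerances. For $\varepsilon_0\le\varepsilon_1$, increasing tolerances reduce the bounds to $\mathcal O(\varepsilon_1^{-3}+\log\varepsilon_1^{-1}\log\varepsilon_0^{-1})$ and $\mathcal O(\varepsilon_1^{-2}+\log\log\varepsilon_0^{-1})$, and no tolerance rule improves the polynomial terms. For gradient descent, we also give a criterion that tells from the tolerances alone which subproblems can be expensive.

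## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ be smooth and possibly nonconvex. The quadratic penalty method addresses the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0\tag{P}$$
through the functions
$$Q_\beta(x)=f(x)+\tfrac\beta2\|c(x)\|^2 .$$
In subproblem $k$, an inner solver decreases $Q_{\beta_k}$ until its gradient has norm at most a tolerance $\tau_k$, and the penalty parameter is then raised. The goal is an *$(\varepsilon_0,\varepsilon_1)$-KKT point*, meaning that
$$\|c(x)\|\le\varepsilon_0\qquad\text{and}\qquad\|\nabla f(x)+J(x)^\top\lambda\|\le\varepsilon_1\ \text{ for some }\lambda\in\mathbb R^m,$$
where $J$ is the Jacobian of $c$.

Goyens and Grapiglia (2026) proposed the *feasibility-aware tolerance*
$$\tau(x)=\max\Big\{\varepsilon_1,\ \min\Big(\tau_{\rm cap},\frac{\varepsilon_1}{\varepsilon_0}\|c(x)\|\Big)\Big\},\tag{1.1}$$
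which solves the early subproblems loosely. They proved the same complexity bounds for it as for the constant tolerance $\varepsilon_1$. Their analysis treats each subproblem separately, so it cannot distinguish the two rules. This suggests a question.

> *Can the choice of tolerances change the order of complexity of QPM, and which choice is best?*

It can, for the following reason. Raising a large penalty parameter $\beta$ calls for a correction of length $\mathcal O(1/\beta)$, which changes the KKT residual by $\mathcal O(1/\beta)$. If the previous test was only just passed, this can push the residual above the tolerance. The solver may then have to follow a long, shallow slope with very short steps. A small margin, obtained while $\beta$ is still moderate, prevents this for the rest of the run.

### 1.1 Contributions

1. **We identify the subproblems that can be expensive.** With gradient descent, subproblem $k$ takes only logarithmically many steps if $\tau_k$ exceeds some earlier $\tau_j$ by about $1/\beta_j$ (Theorem 4.2). Otherwise it takes $\Omega(\beta_k\tau_k^{-2})$ steps on some problem (Theorem 6.2).
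2. **We find optimal tolerances.** If tolerances may go down to $\varepsilon_1-\delta$, the best first-order complexity has order $(\varepsilon_0+\delta)^{-1}\varepsilon_1^{-2}$, up to an additive logarithmic term (Theorems 4.3 and 6.3). The sequence that attains it involves no problem constants. A two-level sequence gives the optimal polynomial term with an Armijo line search and with cubic Newton (Theorems 4.4 and 5.2).
3. **We show that the gap occurs on fixed problems.** Under mild conditions on the starting point and the solver parameters, the uncapped rule (1.1) costs $\Theta(\varepsilon_0^{-1})$ first-order or $\Theta(\varepsilon_0^{-1/2})$ second-order calls as $\varepsilon_0\to0$ on *every* problem (Theorem 6.5).

Table 1 collects the worst-case results, with $\bar\varepsilon=\max\{\varepsilon_0,\varepsilon_1\}$.

| Tolerances | First-order inner solver | Second-order inner solver |
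|---|---|---|
| Feasibility-aware (Goyens and Grapiglia) | $\tilde{\mathcal O}(\varepsilon_0^{-1}\varepsilon_1^{-2})$ | $\tilde{\mathcal O}(\varepsilon_0^{-1/2}\varepsilon_1^{-3/2})$ |
| Feasibility-aware or nonincreasing | $\Omega(\varepsilon_0^{-1}\varepsilon_1^{-2})$ | $\Omega(\varepsilon_0^{-1/2}\varepsilon_1^{-3/2})$ |
| Increasing | $\mathcal O(\bar\varepsilon^{-1}\varepsilon_1^{-2}+\log\varepsilon_1^{-1}\log\varepsilon_0^{-1})$ | $\mathcal O(\bar\varepsilon^{-1/2}\varepsilon_1^{-3/2}+\log\log\varepsilon_0^{-1})$ |
| Arbitrary | $\Omega(\bar\varepsilon^{-1}\varepsilon_1^{-2})$ | $\Omega(\bar\varepsilon^{-1/2}\varepsilon_1^{-3/2})$ |

*Table 1. The last three rows are proved here. Our upper bounds use a slack in the test for restarting from $x_0$, and the $\log\log$ term uses superlinear growth of $\beta_k$. The lower bounds allow both. The second-order lower bounds assume that $\beta_0$ exceeds a constant.*

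### 1.2 Related literature

The closest works are Grapiglia (2023), on constant tolerances, and Goyens and Grapiglia (2026), whose setting we adopt. Quadratic penalties have also been analyzed with proximal inner solvers (Kong et al., 2019; Lin et al., 2022) and with linearized ones (El Bourkhissi and Necoara, 2024). All these bounds are polynomial in the inverse feasibility tolerance. Textbooks and software use decreasing tolerances (Nocedal and Wright, 2006, Ch. 17; Andreani et al., 2008).

Warm starts are known to make late subproblems cheap under curvature assumptions. Gould (1989) proved fast local convergence of a Newton-based penalty method near a regular solution satisfying second-order sufficiency. Xiao and Zhang (2013) used restricted strong convexity to bound the cost of each stage of a homotopy method. We make no curvature assumption, and our iterates need not be near an exact KKT point.

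Other methods have a better dependence on $\varepsilon_1$. Line-search SQP needs $\mathcal O(\max\{\varepsilon_1^{-2},\varepsilon_0^{-1}\})$ iterations (see Smee and Roosta, 2026). A smoothed exact penalty method needs $\mathcal O(\varepsilon^{-2})$ calls for $\varepsilon_0=\varepsilon_1=\varepsilon$ under a local PL condition (Zuo et al., 2026). One could also obtain logarithmic dependence on $\varepsilon_0$ by appending a feasibility restoration phase. Our subject is QPM itself, and our lower bounds concern this method with the stated inner solvers.

### 1.3 Contents

Section 2 states the method, and Section 3 draws consequences of the PL condition. Sections 4 and 5 prove the first- and second-order upper bounds. Section 6 proves the lower bounds.

### Notations

Norms are Euclidean or induced operator norms, and $t_+=\max\{t,0\}$. We write $Q_k=Q_{\beta_k}$. Subproblem $k$ takes $N_k$ inner steps, and $N=\sum_kN_k$.

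The letter $C$ denotes a positive constant that may change from line to line. Constants, and the phrases "small enough" and "large enough", depend only on the quantities $L,\sigma,R,\Delta,\mu,\alpha$ defined below. Throughout, $\varepsilon_1<1/2$ and $\varepsilon_0$ is small enough.

## 2 The Quadratic Penalty Method with general tolerances

Fix $\alpha>1$.

> **Algorithm 1 (QPM).** Given: $x_0$; penalties with $\beta_0\ge1$ and $\beta_{k+1}\ge\alpha\beta_k$; tolerances $\tau_k>0$; slacks $\xi_k\in[0,1]$. For $k=0,1,\dots$:
>
> 1. If $Q_k(x_k)\le Q_k(x_0)+\xi_k$, start the inner solver at $x_k$. Otherwise *restart* it at $x_0$.
> 2. Let $x_{k+1}$ be the first inner iterate $z$ with $\|\nabla Q_k(z)\|\le\tau_k$.
> 3. If $\|c(x_{k+1})\|\le\varepsilon_0$ and $\|\nabla Q_k(x_{k+1})\|\le\varepsilon_1$, return $x_{k+1}$.

The output is an $(\varepsilon_0,\varepsilon_1)$-KKT point with $\lambda=\beta_kc(x_{k+1})$. The method of Goyens and Grapiglia is the case $\xi_k=0$, $\beta_k=\beta_0\alpha^k$, with tolerance (1.1).

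In Sections 3–5, the tolerances are numbers in $(0,1]$, and
$$\xi_k=1-\beta_k^{-1/2},\qquad \beta_{k+1}\le\alpha\beta_k^{4/3}.\tag{2.1}$$
This slack prevents a late restart from discarding the warm start. In Section 6, the slacks are arbitrary and $\tau_k$ may depend on $z$.

Let $p\in\{1,2\}$ be the order of the inner solver.

**A1.** We have $f\ge f_{\rm low}$ on $\mathbb R^n$ and $\|c(x_0)\|\le\varepsilon_0$. Set $\Delta=f(x_0)+2-f_{\rm low}$.

**A2 (PL condition).** There are $R>0$ and $\sigma\in(0,1]$ such that $\|J(x)^\top c(x)\|\ge\sigma\|c(x)\|$ whenever $\|c(x)\|\le R$.

**A3.** The functions $f$ and $c$ are of class $C^{p+1}$. Let $S=\{x:f(x)\le f(x_0)+2\}$, and let $\mathcal D$ be the set of points within distance $1$ of its convex hull. On $\mathcal D$, the function $c$ and the derivatives of $f$ and $c$ of orders $1,\dots,p+1$ have norm at most $L$, where $L\ge1$.

Such an $L$ exists whenever $S$ is bounded. We consider only subproblems with
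$$\beta_k\|c(x_0)\|^2\le2.\tag{2.2}$$
This is automatic for feasible $x_0$, and we verify it in Section 3 for our proposed tolerances. Under (2.2), every iterate $z$ of a monotone inner solver satisfies $Q_k(z)\le f(x_0)+2$. Hence
$$z\in S,\qquad\beta_k\|c(z)\|^2\le2\Delta.\tag{2.3}$$

Fix $\mu\ge10L^2$. Writing $G=\nabla Q_\beta(z)$ and $H=\nabla^2Q_\beta(z)$, the two inner solvers move from $z$ to $z+s$ as follows.

- **$\mathcal M_1$ (gradient descent):** $s=-G/(\mu\beta)$.
- **$\mathcal M_2$ (cubic Newton):** $s$ globally minimizes $\langle G,s\rangle+\frac12\langle Hs,s\rangle+\frac{\mu\beta}6\|s\|^3$.

Each step uses one oracle call of order $p$. With $r=\|s\|$, the step of $\mathcal M_2$ satisfies
$$(H+\nu I)s=-G,\qquad\nu=\mu\beta r/2.\tag{2.4}$$

On $\mathcal D$, the derivatives of $Q_\beta$ of orders one, two and (if $p=2$) three are bounded by $2L^2\beta$, $3L^2\beta$ and $5L^2\beta$. It follows that $r\le1$ for both solvers, so steps from $S$ stay in $\mathcal D$. The descent lemma and the standard estimates of Nesterov and Polyak (2006) then give
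$$Q_\beta(z)-Q_\beta(z+s)\ge\frac{\mu\beta}{12}r^{p+1},\qquad\text{and for }p=2,\quad\|\nabla Q_\beta(z+s)\|\le\mu\beta r^2.\tag{2.5}$$
If $\Delta_k\le\Delta$ is the decrease of $Q_k$ during subproblem $k$, we obtain
$$N_k\le p-1+C\Delta_k\,\beta_k^{1/p}\tau_k^{-(p+1)/p}.\tag{2.6}$$

## 3 Outer iterations under the PL condition

The first lemma is standard (compare Karimi et al., 2016; Rebjock and Boumal, 2023).

**Lemma 3.1.** *Assume A2 and A3.*

*(a) If $\|c(x)\|\le R$, there is a feasible $y$ with $\|x-y\|\le2\|c(x)\|/\sigma$.*

*(b) If $y$ is feasible, every nonzero singular value of $J(y)$ is at least $\sigma$.*

*Proof.* (a) Let $y$ minimize $\|c(\cdot)\|+\frac\sigma2\|\cdot-x\|$. Then $\|c(y)\|+\frac\sigma2\|y-x\|\le\|c(x)\|$. If $c(y)\ne0$, minimality gives $\|J(y)^\top c(y)\|\le\frac\sigma2\|c(y)\|$, contradicting A2.

(b) Let $w$ be a unit right singular vector with singular value $\varsigma>0$. Applying A2 at $y+tw$ gives $t\varsigma^2\ge\sigma t\varsigma-\mathcal O(t^2)$. Divide by $t$ and let $t\downarrow0$. ∎

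We track the KKT residual with bounded multipliers,
$$\chi(x)=\min_{\|\lambda\|\le\Lambda}\|\nabla f(x)+J(x)^\top\lambda\|,\qquad\Lambda=\frac{L+1}\sigma .$$
This function does not involve $\beta$, and it is $L(1+\Lambda)$-Lipschitz on $\mathcal D$.

**Lemma 3.2.** *Assume A1–A3, (2.1), and a monotone inner solver. There is a constant $\beta_*$ such that, if $\beta_k\ge\beta_*$, then*
$$\|c(x_{k+1})\|\le\Lambda/\beta_k,\qquad\chi(x_{k+1})\le\tau_k,$$
*and subproblem $k+1$ is not restarted.*

*Proof.* For $\beta_*$ large enough, (2.3) gives $\|c(x_{k+1})\|\le R$. Then A2 and the stopping test give $\sigma\beta_k\|c(x_{k+1})\|\le L+1$. So $\lambda=\beta_kc(x_{k+1})$ is admissible in the definition of $\chi$, which proves both inequalities. Finally,
$$Q_{k+1}(x_{k+1})-Q_{k+1}(x_0)\le\xi_k+\tfrac12\beta_{k+1}\|c(x_{k+1})\|^2\le\xi_k+C\beta_k^{-2/3}.$$
For large $\beta_k$ this is at most $\xi_{k+1}$, since $\xi_{k+1}-\xi_k\ge(1-\alpha^{-1/2})\beta_k^{-1/2}$. ∎

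We enlarge $\beta_*$ below when needed. If all $\tau_k\le\varepsilon_1$, QPM stops no later than the first $k$ with $\beta_k\ge\Lambda/\varepsilon_0$. If also $\beta_0\le1/\varepsilon_0$, all penalties up to that index are at most $C\varepsilon_0^{-4/3}$, so (2.2) holds.

Next we describe the gradient near a feasible point $y\in\mathcal D$. Let $A=J(y)^\top J(y)$, let $P$ be the orthogonal projector onto $\ker A$, and put
$$g=P\nabla f(y),\qquad h(w)=(I-P)\nabla f(y)+Aw\in\operatorname{range}A.$$

**Lemma 3.3.** *Under A2 and A3, the nonzero eigenvalues of $A$ lie in $[\sigma^2,L^2]$, and $\|g\|=\chi(y)$. For $z=y+w/\beta\in\mathcal D$,*
$$\nabla Q_\beta(z)=g+h(w)+e(w),\qquad\|e(w)\|\le C(1+\|w\|)^2/\beta .$$

*Proof.* The eigenvalue bounds follow from Lemma 3.1(b). That lemma also shows that the minimum-norm least-squares multiplier at $y$ has norm at most $L/\sigma\le\Lambda$, so $\chi(y)=\|g\|$. Taylor's theorem gives
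$$\|\nabla f(z)-\nabla f(y)\|\le L\|z-y\|,\qquad\|J(z)^\top c(z)-A(z-y)\|\le C\|z-y\|^2,$$
which bounds $e(w)$. ∎

If $\beta_{k-1}\ge\beta_*$, subproblem $k$ starts at $x_k$. By the three lemmas, we can then choose $y$ so that $w_0=\beta_k(x_k-y)$ and $g$ satisfy
$$\|w_0\|\le C\beta_k/\beta_{k-1},\qquad\|g\|\le\chi(x_k)+C/\beta_{k-1}.\tag{3.1}$$

## 4 Total evaluation complexity with first-order inner solver

In this section, A1–A3 hold with $p=1$, and $\beta_k=\beta_0\alpha^k$.

### 4.1 A lemma on warm-started gradient descent

Set $q=1-\sigma^2/\mu$ and $\ell(\beta)=\lceil\log\beta/\log(1/q)\rceil$, so that $q^{\ell(\beta)}\le1/\beta$.

**Lemma 4.1.** *Let $\beta_{k-1}\ge\beta_*$ and $W_k=1+\chi(x_k)\log\beta_k$. Let $z_0=x_k,z_1,\dots$ be the iterates of $\mathcal M_1$ on $Q_k$, run without a stopping test. For $i\le\ell(\beta_k)$,*
$$\|z_i-x_k\|\le\frac{CW_k}{\beta_k},\qquad\|\nabla Q_k(z_i)\|\le\chi(x_k)+Cq^i+\frac{CW_k^2}{\beta_k}.$$

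*Proof.* Write $\beta=\beta_k$ and choose $y$ as in (3.1). Put $w_i=\beta(z_i-y)$, $h_i=h(w_i)$ and $e_i=e(w_i)$. Then $\|w_0\|,\|h_0\|\le C$, and
$$w_{i+1}=w_i-\frac{g+h_i+e_i}\mu,\qquad h_{i+1}=\Big(I-\frac A\mu\Big)h_i-\frac{Ae_i}\mu .$$
In particular, $\|h_{i+1}\|\le q\|h_i\|+\|e_i\|$. Therefore, if $\|e_l\|\le E$ for all $l<i$, then
$$\|h_i\|\le Cq^i+CE,\qquad\|w_i\|\le C+i(\|g\|+CE).\tag{4.1}$$

Take $E=\beta^{-1/2}$ and $i\le\ell(\beta)$. Then (3.1) and (4.1) give $\|w_i\|\le CW_k$, and Lemma 3.3 gives $\|e_i\|\le CW_k^2/\beta$. Since $W_k\le1+\log\beta$, this is at most $E$ for $\beta_*$ large enough. By induction, both bounds hold for all $i\le\ell(\beta)$.

The bound on $w_i$ proves the first claim. Applying (4.1) again with $E=CW_k^2/\beta$ proves the second. ∎

### 4.2 Arbitrary tolerances

Define the margins
$$\omega_j=\frac{(1+\tau_j\log\beta_j)^2}{\beta_j}.$$

**Theorem 4.2 (Protected subproblems).** *There is a constant $K$ with the following property. Call subproblem $k$ protected if*
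$$\tau_k\ge\tau_j+K\omega_j\quad\text{for some }j<k,\tag{4.2}$$
*and exposed otherwise. With inner solver $\mathcal M_1$, condition (4.2) implies $N_k\le C\log\beta_j$. Moreover,*
$$\sum_{k=0}^TN_k\le C\max_{k\le T\text{ exposed}}\frac{\beta_k}{\tau_k^2}+C\log^2\beta_T .$$

*Proof.* Take $K\ge\beta_*$. Since $\tau_k\le1$, condition (4.2) forces $\beta_j\ge\beta_*$. Write $\chi_i=\chi(x_i)$. By Lemma 3.2, $\chi_{j+1}\le\tau_j$, and $\chi_i\le1$ for $i>j$. We claim that
$$\chi_{i+1}\le\chi_i+CW_i^2/\beta_i\qquad(j<i<k),\tag{4.3}$$
whatever the intermediate tolerances are.

If $N_i\le\ell(\beta_i)$, the claim follows from the first bound of Lemma 4.1, because $\chi$ is Lipschitz. Otherwise the stopping test failed at step $\ell(\beta_i)$. The second bound then gives $\tau_i\le\chi_i+CW_i^2/\beta_i$, and $\chi_{i+1}\le\tau_i$ by Lemma 3.2.

Summing (4.3) with $W_i\le1+\log\beta_i$ yields $\chi_i\le\tau_j+C\beta_j^{-1/2}$ for $j<i\le k$. Consequently,
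$$W_i\le1+\chi_i\log\beta_j+(i-j)\log\alpha\le C(i-j)(1+\tau_j\log\beta_j),$$
and so $\sum_{j<i\le k}W_i^2/\beta_i\le C\omega_j$. Summing (4.3) again gives $\chi_k\le\tau_j+C\omega_j$.

By Lemma 4.1, the gradient norm after $\ell(\beta_j)$ steps on $Q_k$ is at most $\tau_j+C\omega_j$. For $K$ large enough this is at most $\tau_k$. Hence $N_k\le\ell(\beta_j)\le C\log\beta_j$.

For the total, at most $C$ subproblems have $\beta_k<\beta_*$. After those, there are no restarts, and $Q_{k+1}(x_{k+1})-Q_k(x_{k+1})\le C/\beta_k$. Telescoping gives $\sum_k\Delta_k\le C$. Apply (2.6) to the exposed subproblems and the first claim to the at most $\log_\alpha\beta_T$ protected ones. ∎

### 4.3 Increasing tolerances

**Theorem 4.3 (Total evaluation complexity with $\mathcal M_1$).** *Let $e^{-1/\varepsilon_1}\le\delta\le\varepsilon_1/2$ and $\beta_0\le1/\bar\varepsilon$, and set*
$$\tau_k=\varepsilon_1-\frac{\delta}{\sqrt{1+\delta\beta_k}}.\tag{4.4}$$
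*Then QPM with $\mathcal M_1$ returns an $(\varepsilon_0,\varepsilon_1)$-KKT point with*
$$N\le C\Big(\frac1{(\varepsilon_0+\delta)\,\varepsilon_1^{2}}+\log\frac1\delta\,\log\frac1{\varepsilon_0}\Big).$$

*Proof.* Suppose $\rho=\delta\beta_j\ge1$ and $k>j$. Using $\varepsilon_1\log(1/\delta)\le1$, we have
$$\tau_k-\tau_j\ge\frac\delta{\sqrt{1+\rho}}-\frac\delta{\sqrt{1+\alpha\rho}}\ge\frac{\delta}{C\sqrt\rho},\qquad\omega_j\le\frac{\delta(2+\log\rho)^2}\rho .$$
Thus (4.2) holds once $\rho$ is at least some constant $\rho_*$.

Let $j$ be the first index with $\delta\beta_j\ge\rho_*$, so that $\beta_j\le C/\delta$. Every later subproblem takes at most $C\log(1/\delta)$ steps, and there are at most $C\log(1/\varepsilon_0)$ of them. The subproblems $k\le j$ that are executed have $\beta_k\le C\min\{1/\delta,1/\varepsilon_0\}$ and $\tau_k\ge\varepsilon_1/2$. Summing (2.6) over them as a geometric series gives the first term. ∎

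The choice $\delta=\varepsilon_1/2$ is always allowed and gives the bound in Table 1.

### 4.4 Gradient descent with a line search

Consider now the step $s=-tG$, where $t$ is the largest number of the form $2^{-l}/\beta$, $l=0,1,\dots$, such that
$$Q_\beta(z-tG)\le Q_\beta(z)-\tfrac t2\|G\|^2.$$
Every $t\le1/(10L^2\beta)$ passes this test. Hence $1/C\le\beta t\le1$, each step uses at most $C$ oracle calls, and (2.6) holds with $p=1$.

For a threshold $\bar\beta$, let $j$ be the first index with $\beta_j\ge\bar\beta$. Define the two-level tolerances
$$\tau_k=\varepsilon_1/16\quad(k\le j),\qquad\tau_k=\varepsilon_1\quad(k>j).\tag{4.5}$$

**Theorem 4.4 (Total evaluation complexity with a line search).** *There is a constant $K$ such that, if $\bar\beta\ge K/\varepsilon_1$ and $\beta_0\le1/\bar\varepsilon$, QPM with this line search and (4.5) returns an $(\varepsilon_0,\varepsilon_1)$-KKT point with*
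$$N\le C\big(\min\{\bar\beta,\varepsilon_0^{-1}\}\,\varepsilon_1^{-2}+\log\varepsilon_1^{-1}\log\varepsilon_0^{-1}\big).$$

*Proof.* By (2.6), the first term covers the subproblems $k\le j$. Let $k>j$ and suppose $\chi(x_k)\le\varepsilon_1/8$. Use the coordinates $w_i$ from Lemma 4.1, and write $G_i=\nabla Q_k(z_i)$. With $A^\dagger$ the pseudoinverse of $A$, define
$$V(w)=\tfrac12\langle h(w),A^\dagger h(w)\rangle.$$
Then $\nabla V=h$ and $0\le V\le\|h\|^2/(2\sigma^2)$. By Lemma 3.3, the function $w\mapsto\beta_kQ_k(y+w/\beta_k)-V(w)$ has gradient $g+e(w)$.

Suppose a step is taken from $w_i$ with $\|w_i\|\le B$, where the constant $B$ is chosen below. Then $\|w_{i+1}-w_i\|\le\|G_i\|\le L+L^2B$. If $K$ is large enough in terms of $B$, then along this step
$$\|g\|+\|e(w)\|\le\varepsilon_1/4<\|G_i\|/4.$$
The line search condition therefore gives
$$V(w_i)-V(w_{i+1})\ge\tfrac14\|G_i\|\,\|w_{i+1}-w_i\|\ge\|G_i\|^2/C .$$
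Also $\|h(w_i)\|\le2\|G_i\|$, so $V(w_i)\le C\|G_i\|^2$. Together these imply
$$V(w_{i+1})\le(1-1/C)V(w_i),\qquad\|w_{i+1}-w_i\|\le\|G_i\|\le C\sqrt{V(w_i)},$$
with constants independent of $B$.

Since $V(w_0)\le C$, the step lengths sum to at most a constant $C_1$ independent of $B$. Choosing $B\ge\|w_0\|+C_1$ ensures by induction that $\|w_i\|\le B$ throughout. Thus $\|G_i\|$ is bounded by a geometrically decreasing sequence, and
$$N_k\le C\log(1/\varepsilon_1),\qquad\|x_{k+1}-x_k\|\le C/\beta_k.$$

Finally, $\chi(x_{j+1})\le\varepsilon_1/16$. The displacements just bounded raise $\chi$ by at most $C/\beta_j\le\varepsilon_1/16$ in total. So the hypothesis $\chi(x_k)\le\varepsilon_1/8$ holds for all $k>j$ by induction. There are at most $C\log(1/\varepsilon_0)$ such subproblems. ∎

## 5 Total evaluation complexity with second-order inner solver

In this section, A1–A3 hold with $p=2$. We show that one cubic Newton step solves each late subproblem, even after a large increase in the penalty.

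**Lemma 5.1.** *If $\beta_{k-1}\ge\beta_*$, the step $s$ of $\mathcal M_2$ on $Q_k$ from $x_k$ satisfies*
$$\|\nabla Q_k(x_k+s)\|\le\mu\beta_k\|s\|^2\le4\chi(x_k)+C\beta_k/\beta_{k-1}^2 .$$

*Proof.* Write $\beta=\beta_k$ and $\rho=\beta_k/\beta_{k-1}$, and choose $y$ as in (3.1). Both $\|c(x_k)\|$ and $\|x_k-y\|$ are at most $C\rho/\beta$. By Lemma 3.3 and A3,
$$\|PG\|\le\chi(x_k)+C\rho^2/\beta,\qquad\|G\|\le C\rho,\qquad H=\beta A+E\ \text{ with }\|E\|\le C\rho .$$
Equation (2.4) becomes $(\beta A+\nu I)s=-G-Es$. Projecting onto the range and kernel of $A$, and using $r\le1$, we get
$$\|(I-P)s\|\le C\rho/\beta,\qquad\nu\|Ps\|\le\chi(x_k)+C\rho^2/\beta+C\rho r .$$
Since $\nu=\mu\beta r/2$, Young's inequality gives
$$\frac{\mu\beta r^2}2\le\chi(x_k)+\frac{C\rho^2}\beta+C\rho r\le\chi(x_k)+\frac{C\rho^2}\beta+\frac{\mu\beta r^2}4 .$$
Rearrange and apply (2.5). ∎

**Theorem 5.2 (Total evaluation complexity with $\mathcal M_2$).** *Use the tolerances (4.5) and the penalties*
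$$\beta_{k+1}=\alpha\beta_k\quad(k<j),\qquad\beta_{k+1}=\alpha\beta_k(\beta_k/\beta_j)^{1/3}\quad(k\ge j).$$
*There is a constant $K$ such that, if $\bar\beta\ge K/\varepsilon_1$ and $\beta_0\le1/\bar\varepsilon$, every subproblem $k>j$ takes at most one step of $\mathcal M_2$. QPM returns an $(\varepsilon_0,\varepsilon_1)$-KKT point with*
$$N\le C\big(\min\{\bar\beta,\varepsilon_0^{-1}\}^{1/2}\varepsilon_1^{-3/2}+\log\log\varepsilon_0^{-1}\big).$$

*Proof.* The penalties satisfy (2.1), and (2.6) gives the first term for the subproblems $k\le j$.

For $k>j$, we have $\beta_k/\beta_{k-1}^2\le\alpha/\beta_j\le\alpha\varepsilon_1/K$. If $\chi(x_k)\le\varepsilon_1/8$ and $K$ is large enough, Lemma 5.1 gives
$$N_k\le1,\qquad\|x_{k+1}-x_k\|\le\sqrt{\varepsilon_1/\beta_k}.$$
These displacements raise $\chi$ by at most $C\sqrt{\varepsilon_1/\beta_j}\le C\varepsilon_1/\sqrt K\le\varepsilon_1/16$ in total. Since $\chi(x_{j+1})\le\varepsilon_1/16$, induction gives $\chi(x_k)\le\varepsilon_1/8$ for all $k>j$.

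Finally, $\log(\beta_k/\beta_j)\ge(4/3)^{k-j-1}\log\alpha$. So $\beta_k$ reaches $\Lambda/\varepsilon_0$ within $C\log\log\varepsilon_0^{-1}$ subproblems after $j$. ∎

**Remark 5.1.** Taking $\bar\beta=K/\varepsilon_1$ gives the bound in Table 1. If $K$ is unknown, $\bar\beta=\varepsilon_1^{-1}\log\varepsilon_1^{-1}$ works for $\varepsilon_1$ small enough. The estimates for $k>j$ in Theorems 4.4 and 5.2 hold whichever monotone method solves the earlier subproblems, so a faster method there improves the first term directly.

## 6 Lower bounds

In this section, the slacks $\xi_k\in[0,1]$ are arbitrary, and the penalties need only satisfy $\beta_{k+1}\ge\alpha\beta_k$. For $p=2$, we assume that $\beta_0$ is large enough.

### 6.1 A planar example

Long, shallow slopes are the usual source of slow convergence (Cartis et al., 2010). We place a trap in front of such a slope, and the trap opens only when the penalty is large.

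Fix smooth functions $\zeta,\psi:\mathbb R\to[0,1]$ such that

- $\zeta=1$ on $[0,1]$ and $\zeta=0$ outside $[-\frac14,\frac54]$;
- $\psi=0$ on $(-\infty,2]$ and $\psi=1$ on $[3,\infty)$.

For $a,b\in(0,\frac1{10}]$, set
$$\lambda(u)=\Big(4-2\int_{-\infty}^u\zeta\Big)^{1/2},\qquad\gamma=a+(b-a)\psi,\qquad U=4+\frac1b .$$
Then $1\le\lambda\le2$ and $\lambda\lambda'=-\zeta$. Our example has $x_0=(0,0)$, $c(u,v)=v$, and
$$f(u,v)=-\int_0^u\gamma-\lambda(u)v+(u-U)_+^4+(-1-u)_+^4+(|v|-2)_+^4 .\tag{6.1}$$
Since $\int_0^U\gamma\le2$, the set $S$ lies in $[-C_0,U+C_0]\times[-C_0,C_0]$ for an absolute constant $C_0$. Thus A1–A3 hold with $\sigma=R=1$ and with $L$ and $\Delta$ independent of $a$ and $b$.

On the box $\mathcal B=[-1,U]\times[-2,2]$, we have $\nabla Q_\beta=(-d,h)$, where
$$h=\beta v-\lambda,\qquad d=\gamma+\lambda'v=\gamma-\frac\zeta\beta\Big(1+\frac h\lambda\Big).\tag{6.2}$$
The step $s=(s_u,s_v)$ is given by
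$$\mathcal M_1:\qquad s_u=\frac d{\mu\beta},\qquad v+s_v=\Big(1-\frac1\mu\Big)v+\frac\lambda{\mu\beta},\tag{6.3}$$
$$\mathcal M_2:\qquad(\nu-\lambda''v)s_u=d+\lambda's_v,\qquad(\beta+\nu)s_v=-h+\lambda's_u .\tag{6.4}$$

Until $u$ exceeds $U$, all iterates lie in $\mathcal B$ and $|s_u|\le1/4$. Indeed, for $\mathcal M_1$, (6.3) keeps $v\in[0,2]$ and gives $|s_u|\le2.1/\mu$. For $\mathcal M_2$, (2.3) and (2.5) give
$$|v|\le C\beta^{-1/2},\qquad r\le C\beta^{-1/3}.\tag{6.5}$$
For both solvers, a step from $u\in[-1,-\frac14]$ increases $u$, so $u\ge-1/2$ throughout.

A step from $u\in[3,U]$ satisfies $0<s_u\le(pb/(\mu\beta))^{1/p}$. Therefore, moving from $u\le1$ to $u>U$ with penalties at least $\beta$ takes at least
$$\beta^{1/p}\,b^{-(p+1)/p}\quad\text{steps.}\tag{6.6}$$

**Lemma 6.1 (The trap).** *Fix $\theta\in(0,1)$. Let $a$ be small enough and, if $p=2$, let $\beta_0$ be large enough, depending also on $\theta$. Suppose that*
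$$\tau_j(z)\ge a-\theta/\beta_j\qquad\text{for all }z\text{ and all }j<k.$$
*Then all inner iterates of the subproblems $j<k$ have $u\le1$.*

*Proof.* Consider the run up to the first iterate with $u>1$. We designate some initial steps of each subproblem as *transient*, and prove two claims:

1. The transient steps of all subproblems together increase $u$ by at most $1/2$.
2. No other step from $u\in[0,1]$ increases $u$.

These claims suffice. A restart sets $u=0$, and a step from $u\le0$ lands at $u\le1/4$, so $u$ never exceeds $3/4$. Below, $\beta=\beta_j$ and $i$ counts the steps of subproblem $j$.

*Gradient descent.* Here $q=1-1/\mu$. From (6.2) and (6.3),
$$\frac{1-q^i}\beta\le v_i\le2q^i+\frac2\beta,\qquad|h_{i+1}|\le q|h_i|+\frac{a+v_i}{\mu\beta},\qquad|h_0|\le2\beta .$$
Hence $|h_i|\le2\beta q^i+2iq^{i-1}+(a+2/\beta)/\beta$. After $\lceil C\log(\beta/a)\rceil$ steps, which we call transient, all iterates satisfy
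$$v\ge\frac1{2\beta},\qquad|h|\le\frac{2a+2/\beta}\beta .$$
Since $d\le a$, the transient steps increase $u$ by at most
$$Ca\sum_j\frac{\log(\beta_j/a)}{\beta_j}\le Ca\log(1/a)\le\frac12.$$

Now suppose a later iterate has $u\in[0,1]$ and $d>0$. Then $a>v/\lambda\ge1/(4\beta)$, and so $|h|\le10a/\beta$. By (6.2),
$$\|\nabla Q_\beta\|\le d+|h|\le a-\frac{1-20a}\beta\le a-\frac\theta\beta .$$
The stopping test holds, so no step is taken from this iterate.

*Cubic Newton.* Call the first four steps transient. By (6.5), their total length over all subproblems is at most $C\beta_0^{-1/3}\le1/2$. From (6.4) and a Taylor expansion of $\lambda$,
$$|s_v|\le\frac{|h_i|+r}\beta,\qquad|h_{i+1}|\le\nu|s_v|+Cr^2\le C(r|h_i|+r^2).\tag{6.7}$$
By (6.5), $|h_i|\le C\sqrt\beta$ for all $i$. Two applications of (6.7) give $|h_i|\le C\beta^{-1/6}$ for $i\ge2$.

Put $\eta=a+\beta^{-1/6}$. For $i\ge2$, we now have $0<v\le3/\beta$ and $\|G\|\le C\eta$. Since $H\succeq-CI$, equation (2.4) gives $\nu r\le\|G\|+Cr\le C\eta$, that is, $r^2\le C\eta/\beta$. Two more applications of (6.7) give
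$$|h|+|s_v|\le C\eta/\beta\qquad(i\ge4).$$

On $[0,1]$ we have $\lambda''=-\lambda^{-3}<0$. By (6.4), $s_u>0$ therefore requires $d>-|s_v|$. In that case,
$$\|\nabla Q_\beta\|\le d+2|s_v|+|h|\le a-\frac{1-C\eta}\beta\le a-\frac\theta\beta,$$
and again no step is taken. ∎

### 6.2 Worst-case complexity

The first consequence is a converse to Theorem 4.2.

**Theorem 6.2 (Expensive subproblems).** *Let the tolerances be numbers, and set $\kappa=\alpha^{-1/4}-\alpha^{-1/2}$. Suppose that $\beta_k\le1/(2\varepsilon_0)$, that $\tau_k+1/\beta_k$ is small enough, and that*
$$\tau_k\le\tau_j+\kappa/\beta_j\qquad\text{for all }j<k.\tag{6.8}$$
*Then on some problem (6.1), QPM with $\mathcal M_p$ has $N_k\ge\beta_k^{1/p}(2\tau_k)^{-(p+1)/p}$.*

*Proof.* Take $a=\tau_k+\sqrt\alpha/\beta_k$, $b=2\tau_k$ and $\theta=\alpha^{-1/4}$. For $j<k$,
$$a-\theta/\beta_j\le\tau_k-\kappa/\beta_j\le\tau_j,$$
so Lemma 6.1 applies. QPM does not return before subproblem $k$, because $|v|\le\varepsilon_0$ implies $|h|\ge1-\beta_j\varepsilon_0>\varepsilon_1$. Thus subproblem $k$ is executed and starts at $u\le1$.

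Since $\tau_k$ is small, $1+\tau_k<\sqrt\alpha$. By (6.2), every point of $\mathcal B$ with $|h|\le\tau_k$ has
$$d\ge\gamma-\zeta(1+\tau_k)/\beta_k>\tau_k.$$
So subproblem $k$ cannot stop in $\mathcal B$, and (6.6) applies. ∎

When $\tau_j\log\beta_j$ is bounded, $\omega_j$ has order $1/\beta_j$. This holds, for example, if $\tau_j\le\varepsilon_1\le1/\log\varepsilon_0^{-1}$. In that range, the thresholds in (4.2) and (6.8) differ only by a constant factor.

**Theorem 6.3 (Lower bound for every tolerance rule).** *Let $\varepsilon_0,\varepsilon_1$ be small enough, and let $\delta\in[0,\varepsilon_1]$. Suppose that $\tau_j(z)\ge\varepsilon_1-\delta$ for all $z$ whenever $\beta_j\le(4\varepsilon_0+2\delta)^{-1}$. Then on some problem (6.1), QPM with $\mathcal M_p$ takes at least*
$$(4\varepsilon_0+2\delta)^{-1/p}\,(2\varepsilon_1)^{-(p+1)/p}$$
*steps to reach an $(\varepsilon_0,\varepsilon_1)$-KKT point.*

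*Proof.* Take $a=\varepsilon_1+2\varepsilon_0$, $b=2\varepsilon_1$ and $\theta=1/2$. Every point of $\mathcal B$ with $|v|\le\varepsilon_0$ has $-\partial_uf=\gamma+\lambda'v>\varepsilon_1$. Hence $\mathcal B$ contains no $(\varepsilon_0,\varepsilon_1)$-KKT point.

If $\beta_j\le(4\varepsilon_0+2\delta)^{-1}$, then $a-\theta/\beta_j\le\varepsilon_1-\delta$. By Lemma 6.1, $u\le1$ during all these subproblems. Apply (6.6) to the remaining ones. ∎

For $\delta=\varepsilon_1$, the hypothesis on the tolerances is vacuous, and we obtain the last row of Table 1. For general $\delta$, the bound matches the polynomial term of Theorem 4.3.

**Corollary 6.4.** *Let $\beta_k=\beta_0\alpha^k$. For every feasibility-aware tolerance (1.1), and for every nonincreasing sequence of tolerances, QPM with $\mathcal M_p$ has worst-case complexity $\Omega(\varepsilon_0^{-1/p}\varepsilon_1^{-(p+1)/p})$.*

*Proof.* If the tolerance is at least $\varepsilon_1$ whenever $\beta_j\le1/(2\varepsilon_0)$, apply Theorem 6.3 with $\delta=0$. This covers (1.1). For any remaining nonincreasing sequence, the last index $k$ with $\beta_k\le1/(2\varepsilon_0)$ has $\tau_k<\varepsilon_1$ and satisfies (6.8). Apply Theorem 6.2 to it. ∎

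**Remark 6.1.** For $p=1$, Theorem 6.3 also holds for the line search of Section 4.4, up to constants. Replace $(f,c)$ by $(f/\mu,\,c/\sqrt\mu)$ with $\mu$ a large absolute constant. Within $\mathcal B$, the first trial step is then always accepted, and it equals the step of $\mathcal M_1$ on the original problem. The tolerances are rescaled by constants, and the first-order argument does not use the size of the slacks.

### 6.3 The feasibility-aware tolerance on a fixed problem

The examples above depend on the target accuracy. For the uncapped rule (1.1), no special example is needed.

**Theorem 6.5.** *Fix a problem satisfying A1–A3 with $c(x_0)=0$ and $J(x_0)\nabla f(x_0)\ne0$, and fix $\varepsilon_1<\chi(x_0)$. Run QPM with $\mathcal M_p$, $\xi_k=0$, $\beta_k=\beta_0\alpha^k$, and (1.1) with $\tau_{\rm cap}=\infty$. If $\mu$ and then $\beta_0$ are chosen large enough for this problem, then*
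$$N=\Theta(\varepsilon_0^{-1/p})\qquad\text{as }\varepsilon_0\to0.$$

*Proof.* In this proof, constants may depend on everything except $\varepsilon_0$. For the upper bound, the stopping test and A2 give, for large $\beta_k$,
$$\sigma\beta_k\|c(x_{k+1})\|\le L+1+(\varepsilon_1/\varepsilon_0)\|c(x_{k+1})\|.$$
So QPM stops with $\beta_k\le C/\varepsilon_0$, and (2.6) with tolerance $\varepsilon_1$ gives $N\le C\varepsilon_0^{-1/p}$.

For the lower bound, let $y_j$ be the point reached from $x_0$ by one step on $Q_j$. Write $J=J(x_0)$ and $G_0=\nabla f(x_0)$. We first show that, for some $\eta>0$,
$$\|c(y_j)\|\ge\eta/\beta_j,\qquad\|y_j-x_0\|\le C\beta_j^{-1/2}.\tag{6.9}$$
For $p=1$, this follows from $y_j-x_0=-G_0/(\mu\beta_j)$ and a Taylor expansion of $c$. For $p=2$, equation (2.4) reads
$$(\beta_jJ^\top J+\nu I)s=-G_0-\nabla^2f(x_0)s.$$
The inner product with $s$ gives $r^2\le4L/(\mu\beta_j)$, so $\nu\le\beta_j$ for large $\beta_0$. Multiplying the equation by $J$ then gives
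$$2L^2\beta_j\|Js\|\ge\|JG_0\|-L^2r\ge\tfrac12\|JG_0\|.$$
Since $\|c(y_j)\|\ge\|Js\|-2L^2/(\mu\beta_j)$, we obtain (6.9) for large $\mu$.

Let $B=\eta'/\varepsilon_0$, with $\eta'>0$ a small constant. If $j\le k$ and $\beta_k\le B$, then $\|c(y_j)\|>\varepsilon_0$ and
$$\|\nabla Q_k(y_j)\|\le L(1+1/\eta)\,\beta_k\|c(y_j)\|\le\frac{\varepsilon_1}{\varepsilon_0}\|c(y_j)\|.$$
So $y_j$ passes the test of subproblem $k$. The point $x_0$ fails it, because $\|G_0\|\ge\chi(x_0)>\varepsilon_1$. By induction, every subproblem with $\beta_k\le B$ outputs one of $y_0,\dots,y_k$, and QPM does not return.

The first subproblem with $\beta_k>B$ therefore starts at $x_0$ or at some $y_j$. In the latter case, (2.3) and (6.9) force $\beta_j\ge\sqrt B/C$. Either way, its starting point tends to $x_0$ as $\varepsilon_0\to0$.

The returned point has $\chi\le\varepsilon_1$, as in Lemma 3.2. Since $\chi$ is Lipschitz, this point is at distance at least $1/C$ from $x_0$. Thus the steps taken with $\beta_k>B$ have lengths satisfying $\sum r\ge1/C$. By (2.5), they also satisfy
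$$\sum r^{p+1}\le\sum_{\beta_k>B}\frac{12\Delta}{\mu\beta_k}\le\frac CB.$$
Hölder's inequality gives $N\ge B^{1/p}/C$. ∎

On the same problem, Theorems 4.3 and 5.2 give $\mathcal O(\log\varepsilon_0^{-1})$ and $\mathcal O(\log\log\varepsilon_0^{-1})$ steps.

## Conclusions

Under the PL condition, the tolerances decide how the complexity of QPM depends on the feasibility accuracy. When $\varepsilon_0\ll\varepsilon_1$, the early subproblems should be solved beyond the target accuracy, and the tolerance should rise toward $\varepsilon_1$ once the penalty has order $1/\varepsilon_1$. The dependence on $\varepsilon_0$ then becomes logarithmic for gradient descent and doubly logarithmic for cubic Newton, and the remaining polynomial terms are optimal among all tolerance rules for these solvers.

When $\varepsilon_0\ge\varepsilon_1$, no tolerance rule improves the exponents of Goyens and Grapiglia for these solvers. Their experiments take $\varepsilon_0=\varepsilon_1$, so our results do not conflict with the savings they report.
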